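\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\T{\mathbb{T}}
\def\Zs{\mathcal{Z}}
\def\Ks{\mathcal{K}}
\def\Hs{\mathcal{H}}
\def\Is{\mathcal{I}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof#1.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Instrumental duration regression with a continuous treatment: a sharp lower bound on the cost of censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A duration $T=\varphi(Z,U)$ depends on an endogenous treatment $Z$, an instrument is independent of $U$, and follow-up ends at time $c_0$. For categorical $Z$, Beyhum, Florens and Van Keilegom identify $\varphi$ up to the first censored quantile, and they leave the continuous case open. We show that their conclusion does not carry over when $\varphi$ is unrestricted in the treatment. If $Z$ has a conditional density of uniformly bounded variation and mild conditions on the true $\varphi$ hold, then for every finite $c_0$ no quantile treatment effect has an identified sign. For the failure probability under a randomized dose, the closure of the identified set contains an explicit interval that depends neither on $c_0$ nor on the instrument. Its length is the area of a convex hull, and equals $1/2$ when the treatment has no effect. The bound is sharp: if the true distribution satisfies a completeness condition, the set decreases exactly to this interval as $c_0\to\infty$, although it is a single point without censoring. Under the same condition, imposing continuity on a compact treatment space restores identification up to the first censored quantile. Under overlap, a lower bound of the same form holds immediately beyond that quantile.
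\end{abstract}

\section{Introduction}

This paper asks how much an instrument reveals about the effect of a continuous treatment on a duration when follow-up is finite. The duration is $T=\varphi(Z,U)$, where $\varphi$ increases in the unobserved term $U$. The treatment $Z$ may depend on $U$, the instrument $W$ is independent of $U$, and nothing is observed after a time $c_0$.

Beyhum, Florens and Van Keilegom (2022), henceforth BFV, study this model for a categorical treatment. Let $u_0$ be the first value of $U$ at which some potential outcome reaches $c_0$. Under a completeness condition, BFV identify $\varphi(\cdot,u)$ for $u<u_0$, and they give an outer set for $u\ge u_0$. This agrees with a principle familiar since Powell (1986): censoring above a quantile does not harm that quantile. For continuous treatments their system of equations becomes an integral equation, and they point to censoring in that setting as an open question.

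One would expect the same picture there. For $u<u_0$ the true function solves an equation that involves only uncensored durations, and completeness makes the solution unique. We find that identification fails nonetheless, at every quantile and however large $c_0$ is. A competing structure can send a small set of treatment values beyond $c_0$ at a very low quantile. The ranks of the censored individuals with these treatments are then free, and can be chosen to restore exact independence from the instrument.

We measure the loss for the probability of failure by time $t\le c_0$ when the dose is drawn from a given density. Assume that the conditional density of $Z$ has bounded variation and that the true $\varphi$ satisfies mild regularity and tail conditions. Then the closure of the identified set contains an explicit interval (Theorem \ref{lower}). If the true probability is $F$ at every dose, this interval is
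$$[F/2,\ (1+F)/2].$$
Under a completeness condition, the interval is the exact limit of the identified set as $c_0\to\infty$, while the set is a point at $c_0=\infty$ (Theorem \ref{sharp}). The competing regression functions are continuous except at isolated treatment values. If continuity on a compact treatment space is imposed, the conclusion of BFV returns for $u\le u_0$. Under overlap, the width of the identified set then jumps to at least about $e^{-u_0}/2$ for nearly constant doses as soon as $u_0$ is passed (Theorem \ref{cont}).

Earlier work on censored outcomes with continuous endogenous regressors mostly restricts the functional form. Beyhum, Tedesco and Van Keilegom (2024) obtain identification below the first censored quantile when log quantiles are linear in $Z$. Centorrino and Florens (2021) treat an additive model. Chesher and Rosen (2017) characterize identified sets by inequalities in great generality, and Chesher, Kim and Rosen (2023) apply this approach to censored outcomes. To our knowledge, neither the failure of identification below $u_0$ nor the limit of the identified set has been derived before.

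Without censoring, the model is that of Chernozhukov and Hansen (2005) and Horowitz and Lee (2007). It is ill-posed (Gagliardini and Scaillet, 2012), meaning that distant functions solve the equation approximately. Our competitors reproduce the censored data exactly. Gunsilius (2021) also exploits fine subdivisions of a continuous treatment. He proves that instrument validity is untestable in a model without monotonicity, whereas we keep a scalar, monotone error. Our completeness condition appears in Loh (2019).

Several tools are borrowed. The near uniformity of $MZ$ modulo one is Poincar\'e's method of arbitrary functions (Engel, 1992). The convex hull comes from ironing under a majorization constraint (Myerson, 1981; Kleiner, Moldovanu and Strack, 2021). The factor $1/2$ is the one known for averages of uniform variables (R\"uschendorf, 1982; Meng, 1994). The new step is Proposition \ref{key}, which uses an arbitrarily small censored tail to turn approximate independence into exact independence at all ranks.

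Section 2 sets out the model and Section 3 states the results. Section 4 constructs the competing structures, Section 5 gives two examples, and Section 6 concludes. The remaining proofs are in Appendices A and B.

\section{The model}

The treatment takes values in an interval $\Zs\subset\R$, and the instrument is any random vector. A \emph{structure} consists of a measurable function $\varphi:\Zs\times\R_+\to\R_+$ and a law for $(Z,W,U,C)$ that satisfy the conditions of BFV:
\begin{itemize}
\item $\varphi_z=\varphi(z,\cdot)$ is strictly increasing and differentiable, and $T=\varphi(Z,U)$ is square integrable;
\item $U$ is unit exponential, independent of $W$, and continuously distributed given $(Z,W)$;
\item the censoring time $C$ is independent of $T$ given $(Z,W)$.
\end{itemize}
The data are $(\min(T,C),I(T\le C),Z,W)$. As in BFV, the right endpoint $c_0\in(0,\infty]$ of the support of $C$ given $(Z,W)$ does not depend on $(Z,W)$. The information in the data about the duration is then exactly the law of $(T\wedge c_0,Z,W)$. The identified set $\Theta(c_0)$ is the set of functions $\tilde\varphi$ that belong to a structure generating this law. It decreases with $c_0$.

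Let $F_z(t)=\P(\varphi_z(U)\le t)$. The rank $V=1-e^{-U}=F_Z(T)$ is uniform and independent of $W$. Hence, for each $u>0$, the function $\varphi(\cdot,u)$ solves
\begin{equation}\label{eq}
\P(T\le\theta(Z)\mid W)=1-e^{-u}
\end{equation}
in $\theta$. The first censored quantile is $v_0=1-e^{-u_0}=\inf_zF_z(c_0)$.

We consider the quantile treatment effects $\varphi(z^1,u)-\varphi(z^0,u)$. Since these concern single doses, we also consider averages. A \emph{policy} is a probability density $\omega$ on $\Zs$, from which doses are drawn at random. The resulting probability of failure by a finite time $t>0$ is
$$F_\omega(t)=\int F_z(t)\,\omega(z)\,dz.$$
We write $\tilde F$ for the same quantities under $\tilde\varphi$. Given $(\omega,t)$, let $\Is(c_0)$ be the closure of $\{\tilde F_\omega(t):\tilde\varphi\in\Theta(c_0)\}$.

Our bounds are expressed through the distribution function
$$\Pi(v)=\int I(F_z(t)\le v)\,\omega(z)\,dz,$$
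which satisfies $F_\omega(t)=1-\int_0^1\Pi$. For $a\in[0,1)$ with $\Pi(a)=0$, let $\Pi_a^-$ be the greatest convex minorant and $\Pi_a^+$ the least concave majorant of $\Pi$ on $[a,1]$. Define
\begin{equation}\label{hull}
\Hs_a=\Big[\,1-\int_a^1\Pi_a^+(v)\,dv,\ \ 1-\int_a^1\Pi_a^-(v)\,dv\,\Big].
\end{equation}
The length of $\Hs_a$ is the area of the convex hull of the graph of $\Pi$ over $[a,1]$. If $a<\alpha\le F_z(t)\le\alpha'<1$ on the support of $\omega$, comparison with chords gives
\begin{equation}\label{chord}
\Hs_a\supset\big[(a+\alpha')/2,\ (1+\alpha)/2\big],
\end{equation}
with equality when $\alpha=\alpha'$.

\section{Identification}

\subsection{A lower bound}

We make the following assumption on the true structure.
\begin{itemize}
\item[\textbf{(D)}]
\begin{itemize}
\item[(i)] $\varphi$ is continuous and each $\varphi_z$ is a bijection of $\R_+$.
\item[(ii)] Given $V=v$ and $W=w$, $Z$ has a density $g(\cdot|v,w)$ whose total variation on $\R$ is at most a constant $B$.
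\item[(iii)] There are an interval $J\subset\Zs$ and $p>0$ such that $\int_Jg(z|v,w)\,dz\ge p$ for all $v,w$, and $\sup_{z\in J}F_z(t)<1$ for all finite $t$.
\end{itemize}
\end{itemize}
Part (ii) holds whenever $Z$ is a function of $(U,W)$ plus independent normal noise, however small its variance. Part (iii) ensures that some durations exceed $c_0$ at every value of the instrument. Given (i), it holds with $J=\Zs$ if $\Zs$ is compact or the structural hazard rates are bounded. There is no restriction on the support or the dimension of $W$.

\begin{Theorem}\label{lower}
Let (D) hold and let $c_0<\infty$.
\begin{itemize}
\item[(i)] For every policy $\omega$ and every $t\in(0,c_0]$, we have $\Is(c_0)\supset\Hs_0$.
\item[(ii)] There is a sequence in $\Theta(c_0)$ along which $\tilde F_\omega(t)\to1/2$ for all policies $\omega$ and all $t\in(0,c_0]$.
\item[(iii)] For all $z^0\ne z^1$ in $\Zs$, $u>0$ and $t\in(0,c_0]$, some $\tilde\varphi\in\Theta(c_0)$ satisfies $\tilde\varphi(z,u)<t$ for $z$ near $z^0$ and $\tilde\varphi(z,u)>c_0$ for $z$ near $z^1$.
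\end{itemize}
Each function used can be taken continuous at all $(z,u)$ with $z$ outside an arithmetic progression.
\end{Theorem}

Exchanging $z^0$ and $z^1$ in (iii) shows that no quantile treatment effect has an identified sign, even for $u<u_0$. Part (i) also limits inference. A confidence interval for $F_\omega(t)$ with coverage $95\%$ under every structure is at least as long as $\Hs_0$ with probability at least $90\%$, at every sample size.

\subsection{Sharpness}

The interval $\Hs_0$ does not involve the instrument. We now show that sufficiently informative instruments attain it in the limit.
\begin{itemize}
\item[\textbf{(R)}] The density of $(Z,V)$ is positive on $\Zs\times(0,1)$. Every bounded measurable $\psi$ with $\E[\psi(Z,V)|W]=0$ is almost everywhere a function of $v$ alone.
\end{itemize}
The second requirement is bounded $Z$-completeness in the terminology of Loh (2019). Centered functions of $V$ always have conditional mean zero, and (R) says that no other bounded function does.

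Assumptions (D) and (R) are compatible. Let $\Zs=[0,1]$ and let $W$ be uniform on $[0,1]$. Take a conditional density $g_0$ that satisfies (D)(ii), is bounded away from zero, and is a cosine polynomial of degree $N$ in $w$. Let $(j_n,k_n)_{n>N}$ enumerate $\{1,2,\dots\}\times\{0,1,\dots\}$ with $j_n\le n$. For $0<\epsilon<\inf g_0$, put
\begin{equation}\label{rich}
g(z|v,w)=g_0(z|v,w)+\epsilon\sum_{n>N}2^{-n}\cos(\pi j_nz)\cos(\pi k_nv)\cos(\pi nw).
\end{equation}
This is a positive conditional density satisfying (D)(ii). If $\E[\psi|W]=0$, integration against $\cos(\pi nw)$ for $n>N$ shows that $\psi$ is orthogonal to $\cos(\pi jz)\cos(\pi kv)$ for all $j\ge1$ and $k\ge0$. Hence (R) holds.

\begin{Theorem}\label{sharp}
Let (D) and (R) hold. Fix a policy $\omega$ and $t>0$.
\begin{itemize}
\item[(i)] For each $u>0$, equation \eqref{eq} has a unique solution up to null sets, and $\Is(\infty)=\{F_\omega(t)\}$.
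\item[(ii)] $\displaystyle\bigcap_{c_0<\infty}\Is(c_0)=\Hs_0$.
\end{itemize}
\end{Theorem}

Thus the identified set is discontinuous at infinite follow-up, unless $\Pi$ is exactly uniform.

Completeness is assumed here of the true distribution, and is not imposed on competitors. Without censoring this distinction is immaterial, because uniqueness in \eqref{eq} is a property of the observed law. With censoring it matters. For $u<u_0$, the function $\varphi(\cdot,u)$ solves \eqref{eq} under every observationally equivalent structure. Requiring uniqueness of all competitors would therefore identify it. Theorem \ref{lower} shows that such a requirement is a substantive restriction on the unobserved tail. It excludes structures that satisfy the model and fit the data exactly.

\subsection{Continuous regression functions}

Let $\Theta^c(c_0)$ be the set of $\tilde\varphi\in\Theta(c_0)$ that are continuous on $\Zs\times\R_+$, and define $\Is^c(c_0)$ accordingly. We use an overlap condition.
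\begin{itemize}
\item[\textbf{(O)}] For every interval $J\subset\Zs$ of positive length, $\inf_{v,w}\int_Jg(z|v,w)\,dz>0$.
\end{itemize}

\begin{Theorem}\label{cont}
Let (D) hold and let $c_0<\infty$.
\begin{itemize}
\item[(i)] If $\Zs$ is compact and (R) holds, every $\tilde\varphi\in\Theta^c(c_0)$ equals $\varphi$ on $\Zs\times[0,u_0]$.
\item[(ii)] If (O) holds, $t\in(0,c_0]$ and $\Pi(v_0)=0$, then $\Is^c(c_0)\supset\Hs_{v_0}$. If $\varphi$ is $C^\infty$, this remains true when competitors must be $C^\infty$.
\end{itemize}
\end{Theorem}

The proof of (i) uses compactness to follow the solution of \eqref{eq} upward from $u=0$. A finite treatment space is compact, which explains why the phenomenon does not arise in BFV. Section \ref{ex2} shows that compactness cannot be dropped.

Under the assumptions of both parts, consider policies that concentrate near a dose $z$. If $F_z(t)<v_0$, the parameter is point identified. If $F_z(t)>v_0$, by however little, \eqref{chord} shows that the limiting width is at least $(1-v_0)/2$. In the Cox model $\varphi(z,u)=e^{-\beta z}u$ with $\beta\ne0$ and $\Zs=\R$, we have $v_0=0$ for every finite $c_0$. Under (D) and (O), the whole of $\Hs_0$ is then reached with $C^\infty$ competitors.

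\section{Construction of equivalent structures}

Let $\T=\R/\mathbb{Z}$, with Lebesgue measure. Let $\Ks$ be the set of measurable $r:[0,1]\times\T\to[0,1]$ such that each $r(\cdot,s)$ is a distribution function on $[0,1]$ and
\begin{equation}\label{mean}
\int_\T r(x,s)\,ds=x\qquad\text{for all }x\in[0,1].
\end{equation}
Write $h(\cdot,s)$ for the quantile function of $r(\cdot,s)$, and put $m_r(v)=\int_\T h(v,s)\,ds$. We call $r\in\Ks$ a \emph{clock} if each $r(\cdot,s)$ is a $C^\infty$ bijection of $[0,1]$ whose derivative $r'$ is positive on $(0,1)$. By \eqref{mean} and Tonelli's theorem, a clock satisfies $\int r'(x,s)\,ds=1$ for almost every $x$.

We shall assign a phase $\xi(z)\in\T$ to each dose and replace the rank $V$ by $h(V,\xi(Z))$. If the phase is nearly uniform given $(V,W)$, the new rank is nearly uniform given $W$. We then lower all ranks slightly and fill the resulting deficit by raising the ranks of censored individuals. This requires censored individuals at every rank where there is a deficit.

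Fix $c_0<\infty$, an interval $J\subset\Zs$ and $\bar v\in(0,1)$ with $F_z(c_0)\le\bar v$ on $J$. We use clocks of two types.
\begin{itemize}
\item[(a)] There is $\eta>0$ such that $\int I(r(x,s)>\bar v)\,r'(x,s)\,ds\ge\eta$ for almost every $x\in(0,1)$. In this case put $a=a'=0$.
\item[(b)] There is $a'\in(\bar v,1)$ such that $r(x,s)=x$ for all $x\le a'$ and all $s$. In this case put $a=\bar v$ and $\eta=1$.
\end{itemize}
In both cases the integral in (a) is at least $\eta$ for almost every $x\in(a,1)$. Choose a $C^\infty$ function $\rho\ge0$ on $[0,1]$ that vanishes on $[0,a]$ and equals $2x(1-x)$ on $[a',1]$. Choose also a bounded, strictly increasing $C^\infty$ function $\Psi$ on $\R_+$ that is the identity on $[0,c_0]$.

\begin{Proposition}\label{key}
Let (D)(i) hold, let $r$ be a clock of type (a) or (b), and let $\xi:\Zs\to\T$ be measurable. Suppose that, given $(V,W)=(v,w)$, the phase $\xi(Z)$ has density $\gamma(\cdot|v,w)$, and sub-density $\gamma_J(\cdot|v,w)$ on the event $\{Z\in J\}$. Suppose that constants $\epsilon$ and $q$ satisfy
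\begin{equation}\label{cond}
|\gamma-1|\le\epsilon,\qquad\gamma_J\ge q,\qquad\epsilon\,(1+\|\rho'\|_\infty)<q\eta.
\end{equation}
Put $\chi(x)=x-\epsilon\rho(x)$ and
$$\tau(z,u)=-\log\big\{1-r\big(\chi^{-1}(1-e^{-u}),\xi(z)\big)\big\},\qquad\tilde\varphi(z,u)=\Psi\big(\varphi(z,\tau(z,u))\big).$$
Then $\tilde\varphi\in\Theta(c_0)$, and
\begin{equation}\label{newF}
\tilde F_z(t)=\chi\big(h(F_z(t),\xi(z))\big)\qquad\text{for }t\le c_0.
\end{equation}
\end{Proposition}

\pf{} Since $q\eta\le1$, we have $\epsilon\|\rho'\|_\infty<1$, so $\chi$ is a diffeomorphism of $[0,1]$. Hence $\tilde\varphi$ is bounded, and it is strictly increasing and differentiable in $u$. Inverting it gives \eqref{newF}. It remains to construct the error term, which we do on the probability space of the true structure.

Let $X=h(V,\xi(Z))$ and $A=\{Z\in J,\ V>\bar v\}$. On $A$ we have $T>c_0$ and $X>a$. Given $W=w$, the pair $(V,\xi(Z))$ has density $\gamma(s|v,w)$. Change variables by $v=r(x,s)$. The density $f_w$ of $X$ and its sub-density $e_w$ on $A$ then satisfy, almost everywhere,
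\begin{align*}
f_w(x)&=\int\gamma(s|r(x,s),w)\,r'(x,s)\,ds\in[1-\epsilon,1+\epsilon],\\
e_w(x)&=\int\gamma_J(s|r(x,s),w)\,I(r(x,s)>\bar v)\,r'(x,s)\,ds\ge q\eta\quad\text{for }x>a.
\end{align*}
Define
$$P_w(x)=\P(X\le x,\,A\mid W=w),\qquad N_w(x)=\chi(x)-\P(X\le x,\,A^c\mid W=w).$$
These functions are absolutely continuous, vanish on $[0,a]$, and equal $\P(A|W=w)$ at $1$. They are strictly increasing on $[a,1]$, because there $P_w'\ge q\eta$ and
$$N_w'=\chi'-f_w+e_w\ge q\eta-\epsilon\,(1+\|\rho'\|_\infty)>0.$$
Moreover $P_w(x)-N_w(x)=\P(X\le x|W=w)-\chi(x)\ge0$. Indeed, for $x\le a'$ the probability equals $x$. For $x>a'$, integrating $|f_w-1|\le\epsilon$ from either endpoint gives
$$\P(X\le x|W=w)\ge x-\epsilon\min(x,1-x)\ge x-2\epsilon x(1-x)=\chi(x).$$

Set $\tilde X=X$ on $A^c$ and $\tilde X=N_W^{-1}(P_W(X))$ on $A$, with the inverse taken in $[a,1]$. Then $\tilde X\ge X$ and $\P(\tilde X\le x,A|W=w)=N_w(x)$. Consequently $\P(\tilde X\le x|W)=\chi(x)$, so
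$$\tilde U=-\log(1-\chi(\tilde X))$$
is unit exponential and independent of $W$. Given $(Z,W)$, it is a strictly increasing function of $V$ on each of at most two intervals, so its conditional law is continuous.

Finally, $\tau(Z,\tilde U)=-\log\{1-r(\tilde X,\xi(Z))\}\ge U$, with equality on $A^c$. Since $T>c_0$ on $A$, the duration $\tilde T=\tilde\varphi(Z,\tilde U)$ satisfies $\tilde T\wedge c_0=T\wedge c_0$ almost surely. It is a function of $(T,Z,W)$, so it is independent of $C$ given $(Z,W)$. \epf

Clocks of type (a) must carry individuals from above the rank $\bar v$ down to ranks arbitrarily close to zero, at a rate that does not vanish. A conditional distribution of the Clayton copula does this. For $y\in(0,1]$, let
\begin{equation}\label{clayton}
r_*(x,y)=\Big(\frac{x}{x+y(1-x)}\Big)^2,\qquad h_*(v,y)=\frac{y\sqrt v}{1-\sqrt v+y\sqrt v}.
\end{equation}
These are inverse to each other in the first argument. For $x\in(0,1)$, direct integration gives
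$$\int_0^{y}r_*(x,y')\,dy'=\frac{xy}{x+y(1-x)},\qquad\int_0^{y}r_*'(x,y')\,dy'=\Big(\frac{y}{x+y(1-x)}\Big)^2.$$
The first identity at $y=1$ is \eqref{mean}. We have $r_*(x,y)>\bar v$ exactly when $y<x(1-\sqrt{\bar v})/\{\sqrt{\bar v}(1-x)\}$. At this threshold, $y/\{x+y(1-x)\}=(1-\sqrt{\bar v})/(1-x)$. Therefore, for all $x\in(0,1)$ and $y_0\in(0,1]$,
\begin{equation}\label{flux}
\int_0^{y_0}I(r_*(x,y)>\bar v)\,r_*'(x,y)\,dy\ge\min(y_0,\,1-\sqrt{\bar v})^2.
\end{equation}

\section{Illustrations}

In both examples $\varphi(z,u)=u$. The treatment has no effect, $F_z(t)=1-e^{-t}$ and $u_0=c_0$. We take $J=\Zs$ and $\bar v=1-e^{-c_0}$. The clocks are of type (a), so $\|\rho'\|_\infty=2$. At the single phase $s=0$ we set $r(x,0)=x$.

\subsection{A normal first stage}

Let $Z$ be any function of $(U,W)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Let $c_0=\log1000$, so that one duration in a thousand exceeds the end of follow-up. Take $\xi(z)=z/\sigma$ modulo one, and $r(x,s)=r_*(x,2|s|)$ for $0<|s|\le1/2$.

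The Fourier series of the wrapped normal density gives
$$|\gamma-1|\le2\sum_{k\ge1}e^{-2\pi^2k^2}<\epsilon:=6\times10^{-9}.$$
We may take $q=1-\epsilon$ and, by \eqref{flux}, $\eta=2.5\times10^{-7}$. Thus \eqref{cond} holds. The data are therefore also generated by a structure in which, for $t\le c_0$,
$$\big|\tilde F_z(t)-h_*(1-e^{-t},y)\big|\le3\times10^{-9},\qquad y=2\,\mathrm{dist}(z/\sigma,\mathbb Z)>0.$$
Its median duration ranges, with the dose, from about the true first quartile to beyond the true $99.9$th percentile. The oscillation is not rapid, since its period is one standard deviation of the noise.

\subsection{A smooth and monotone competitor}\label{ex2}

Let $\Zs=(0,1)$ and use \eqref{rich} with $g_0=1$ and $N=0$, so that (D) and (R) hold. Given $c_0$, choose $\epsilon$ with $3\epsilon<(1-\epsilon)(1-\sqrt{\bar v})^2$. Proposition \ref{key} applies with $\xi(z)=z$ and $r=r_*$. The resulting $\tilde\varphi$ is $C^\infty$ on $\Zs\times\R_+$ and strictly decreasing in $z$ for every $u>0$. So Theorem \ref{cont}(i) fails without compactness. In this design, the absence of an effect cannot be distinguished from a smooth effect that shortens durations at every quantile.

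\section{Conclusion and future research}

Identification below the first censored quantile does not extend automatically from categorical to continuous treatments. Under (D) and (R), what arbitrarily long finite follow-up reveals about $F_\omega(t)$ is exactly the interval $\Hs_0$. Continuity in the treatment and compactness of its range, often listed as regularity conditions, are identifying assumptions in this model.

We have not computed the identified set at a fixed $c_0$, and we do not claim that the inclusion in Theorem \ref{cont}(ii) is an equality. Our general construction also lets the frequency of the competitors grow. It would be useful to know how fast the identified set shrinks with $c_0$ when $v_0=0$ and a fixed bound is placed on derivatives in the treatment.

\section*{References}
{\small
\begin{description}
\item Beyhum, J., Florens, J.-P. and Van Keilegom, I. (2022). Nonparametric instrumental regression with right censored duration outcomes. \emph{Journal of Business \& Economic Statistics} 40. arXiv:2011.10423.
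\item Beyhum, J., Tedesco, L. and Van Keilegom, I. (2024). Instrumental variable quantile regression under random right censoring. \emph{Econometrics Journal} 27. arXiv:2209.01429.
\item Centorrino, S. and Florens, J.-P. (2021). Nonparametric estimation of accelerated failure-time models with unobservable confounders and random censoring. \emph{Electronic Journal of Statistics} 15.
\item Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. \emph{Econometrica} 73.
\item Chesher, A., Kim, D. and Rosen, A. M. (2023). IV methods for Tobit models. \emph{Journal of Econometrics} 235.
\item Chesher, A. and Rosen, A. M. (2017). Generalized instrumental variable models. \emph{Econometrica} 85.
\item Engel, E. (1992). \emph{A Road to Randomness in Physical Systems}. Springer.
\item Gagliardini, P. and Scaillet, O. (2012). Nonparametric instrumental variable estimation of structural quantile effects. \emph{Econometrica} 80.
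\item Gunsilius, F. F. (2021). Nontestability of instrument validity under continuous treatments. \emph{Biometrika} 108. arXiv:1806.09517.
\item Horowitz, J. L. and Lee, S. (2007). Nonparametric instrumental variables estimation of a quantile regression model. \emph{Econometrica} 75.
\item Kleiner, A., Moldovanu, B. and Strack, P. (2021). Extreme points and majorization: economic applications. \emph{Econometrica} 89.
\item Loh, I. (2019). Nonparametric identification and estimation with independent, discrete instruments. arXiv:1906.05231.
\item Meng, X.-L. (1994). Posterior predictive $p$-values. \emph{Annals of Statistics} 22.
\item Myerson, R. B. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6.
\item Powell, J. L. (1986). Censored regression quantiles. \emph{Journal of Econometrics} 32.
\item R\"uschendorf, L. (1982). Random variables with maximum sums. \emph{Advances in Applied Probability} 14.
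\end{description}}

\appendix

\section{Clocks and phases}

A clock is called smooth if it is $C^\infty$ on $[0,1]\times\T$. The $L^1$ distance between two distribution functions equals that between their quantile functions. So if $r_n\to r$ in $L^1([0,1]\times\T)$, then $h_n\to h$ and $m_{r_n}\to m_r$ in $L^1$. By monotonicity, $m_{r_n}\to m_r$ at every continuity point of $m_r$ in $(0,1)$. Under (D)(i), $\Pi$ is concentrated on $(0,1)$, and hence
\begin{equation}\label{conv}
\int m_{r_n}\,d\Pi\to\int m_r\,d\Pi\quad\text{if $m_r$ is continuous $\Pi$-almost everywhere.}
\end{equation}

\begin{Lemma}\label{approx}
Let $r\in\Ks$.
\begin{itemize}
\item[(i)] $r$ is an $L^1$ limit of smooth clocks.
\item[(ii)] For any $\bar v\in(0,1)$, $r$ is an $L^1$ limit of clocks of type (a) that are $C^\infty$ on $[0,1]\times(\T\setminus\{0\})$.
\item[(iii)] If $v_0<1$ and $r(x,s)=x$ for $x\le v_0$ and almost every $s$, then $r$ is an $L^1$ limit of smooth clocks, each equal to the identity on $[0,a']$ for some $a'>v_0$.
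\end{itemize}
\end{Lemma}

\pf{} (i) The Bernstein polynomials $\sum_{k=0}^nr(k/n,s)\binom nkx^k(1-x)^{n-k}$ converge to $r(x,s)$ at continuity points in $x$, hence in $L^1$. Convolve their coefficients in $s$ with a smooth probability kernel of small bandwidth. For every $s$, the new coefficients are nondecreasing in $k$ and run from $0$ to $1$. The polynomial therefore has a positive derivative on $(0,1)$. The $k$th coefficient has mean $k/n$, which gives \eqref{mean}.

(ii) By (i) we may assume that $r$ is a smooth clock. For $0<\lambda<1/4$, let $r_1(x,0)=x$ and
$$r_1(x,s)=\begin{cases}r_*(x,|s|/\lambda),&0<|s|\le\lambda,\\ r\big(x,(s-\lambda)/(1-2\lambda)\big),&\lambda<s<1-\lambda.\end{cases}$$
This is a clock. To remove its jumps at $\pm\lambda$, take a smooth $\kappa:\T\to[0,1]$ that equals one near $\pm\lambda$ and is supported in $\{\lambda/2\le|s|\le2\lambda\}$. Put
$$r_2(x,s)=(1-\kappa(s))\,r_1(x,s)+\kappa(s)\,\frac{\int\kappa(s')\,r_1(x,s')\,ds'}{\int\kappa(s')\,ds'}.$$
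The mean over $s$ is unchanged, so $r_2$ is a clock. It is $C^\infty$ away from $s=0$ and tends to $r$ in $L^1$ as $\lambda\to0$. Applying \eqref{flux} on the arc $|s|<\lambda/2$ shows that it is of type (a), with $\eta=2\lambda\min(1/2,1-\sqrt{\bar v})^2$.

(iii) After rescaling $[v_0,1]$ to $[0,1]$ and using (i), we may assume that $v_0=0$ and that $r$ is a smooth clock. For $\lambda\in(0,1)$, take a smooth nondecreasing $\zeta$ that vanishes near $0$ and satisfies $\zeta(1)=1$ and $(1-\lambda)\zeta'<1$. The function
$$x+(1-\lambda)\{r(\zeta(x),s)-\zeta(x)\}$$
has a positive derivative, fixes $0$ and $1$, satisfies \eqref{mean}, and equals $x$ near $0$. As $\lambda\to0$, $\zeta$ tends uniformly to the identity, so this clock tends to $r$. Scale back and extend by the identity on $[0,v_0]$. \epf

\begin{Lemma}\label{phase}
Let (D)(i) and (D)(ii) hold. Let $J$ and $\bar v$ be as in Section 4, with $\int_Jg(z|v,w)\,dz\ge p>0$ for all $v,w$. Let $r$ be a clock of type (a) or (b), and put $\xi(z)=Mz+b$ modulo one.
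\begin{itemize}
\item[(i)] For all large real $M$ and all $b$, \eqref{cond} holds with $\epsilon=B/M$ and $q=p/2$.
\item[(ii)] For $b=0$ and $M\to\infty$, the functions of Proposition \ref{key} satisfy $\tilde F_\omega(t)\to\int m_r\,d\Pi$ for every $\omega$ and every $t\in(0,c_0]$.
\end{itemize}
\end{Lemma}

\pf{} (i) We have $\gamma(s|v,w)=M^{-1}\sum_{j\in\mathbb Z}g((s-b+j)/M\,|\,v,w)$. A Riemann sum of mesh $1/M$ differs from the integral by at most the total variation divided by $M$. Hence $|\gamma-1|\le B/M$. The function $g(z|v,w)I(z\in J)$ has variation at most $2B$, so $\gamma_J\ge p-2B/M$. Since $\rho$ and $\eta$ do not depend on $M$, the claim follows.

(ii) Fej\'er's lemma states that $\int k(Mz)\psi(z)\,dz\to\int_0^1k\cdot\int\psi$ for bounded measurable $k$ of period one and integrable $\psi$. It gives
$$\int h(d(z),Mz)\,\omega(z)\,dz\to\int m_r(d(z))\,\omega(z)\,dz$$
whenever $d:\Zs\to[0,1]$ takes finitely many values. Since $h$ is monotone in $v$ and $m_r$ is continuous, bracketing extends this to $d(z)=F_z(t)$. Now use \eqref{newF} and the uniform convergence of $\chi$ to the identity. \epf

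\begin{Lemma}\label{steps}
Let (D)(i) hold, and let $a\in[0,1)$ satisfy $\Pi(a)=0$. Consider the $r\in\Ks$ such that $r(x,s)=x$ for $x\le a$ and almost every $s$, and such that $m_r$ is continuous $\Pi$-almost everywhere. The closure of the set of their values $\int m_r\,d\Pi$ contains $\Hs_a$.
\end{Lemma}

\pf{} The set of values is convex, because two such $r$ can be placed, rescaled in $s$, on complementary arcs of $\T$. So it suffices to approach the endpoints of $\Hs_a$.

Let $a=a_0<\dots<a_k=1$ be continuity points of $\Pi$. For $s\in[0,1)$, put $h(v,s)=v$ on $[0,a]$ and
$$h(v,s)=a_{j-1}+s(a_j-a_{j-1})\qquad\text{for }v\in(a_{j-1},a_j].$$
This is nondecreasing in $v$, and it is uniformly distributed when $(v,s)$ is. It therefore defines an element $r$ of $\Ks$ of the required kind, with $m_r=(a_{j-1}+a_j)/2$ on $(a_{j-1},a_j]$. If $\bar\Pi$ is the linear interpolant of $\Pi$ at the points $a_j$, then
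$$\int m_r\,d\Pi=\int_a^1v\,d\bar\Pi(v)=1-\int_a^1\bar\Pi(v)\,dv.$$

Take an increasing sequence of finite sets $D_n$ of continuity points that contain $a$ and $1$ and have dense union in $[a,1]$. The lower convex envelope of $\{(v,\Pi(v)):v\in D_n\}$ is one such interpolant. These envelopes decrease to a convex function that is at least $\Pi_a^-$. The limit is at most $\Pi$ on $\bigcup_nD_n$, hence everywhere, since it is continuous on $(a,1)$ and $\Pi$ is right continuous. So the limit is $\Pi_a^-$, and the integrals converge. The upper concave envelopes converge to $\Pi_a^+$ in the same way. \epf

\section{Proofs of the results of Section 3}

\pf{ of Theorem \ref{lower}} Take $J$ from (D)(iii) and $\bar v=\sup_{z\in J}F_z(c_0)$. We use only the clocks of Lemma \ref{approx}(ii) and the phases of Lemma \ref{phase}. Each resulting $\tilde\varphi$ is therefore continuous wherever $Mz+b\notin\mathbb Z$.

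(i) Let $r$ be as in Lemma \ref{steps} with $a=0$, and let $r_n\to r$ be given by Lemma \ref{approx}(ii). By Proposition \ref{key} and Lemma \ref{phase}, $\int m_{r_n}\,d\Pi\in\Is(c_0)$. By \eqref{conv}, $\int m_r\,d\Pi\in\Is(c_0)$. Lemma \ref{steps} gives the result.

(ii) Apply the same argument to the element of $\Ks$ with $h(v,s)=s$, for which $m_r=1/2$. It gives one $\tilde\varphi\in\Theta(c_0)$ with $\tilde F_\omega(t)$ arbitrarily close to $1/2$ for any finite list of pairs $(\omega,t)$. Take a diagonal sequence over a countable $L^1$-dense set of policies and the times $c_0/k$, $k\ge1$. Convergence extends to all pairs because $\tilde F_\omega(t)$ is $1$-Lipschitz in $\omega$ and monotone in $t$.

(iii) Let $x=1-e^{-u}$, and let $r_n$ be the clocks used in (ii). Along a subsequence, for almost every $s$, $h_n(\cdot,s)\to s$ in $L^1$. By monotonicity, the convergence is pointwise on $(0,1)$. We can thus fix $n$ and $0<s^1<x<s^0<1$ such that
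$$h_n(F_{z^0}(t),s^0)>x>h_n(F_{z^1}(c_0),s^1).$$
Let $M\to\infty$ through values with $M(z^1-z^0)=s^1-s^0$ modulo one, and put $b=s^0-Mz^0$. Then $\xi(z^j)=s^j$ for $j=0,1$. For large $M$, \eqref{newF} gives $\tilde F_{z^0}(t)>x>\tilde F_{z^1}(c_0)$. This means $\tilde\varphi(z^0,u)<t$ and $\tilde\varphi(z^1,u)>c_0$. Both inequalities extend to neighborhoods, since $s^0,s^1\ne0$. \epf

\pf{ of Theorem \ref{sharp}} (i) Let $\theta$ solve \eqref{eq}. By (R), $I(v\le F_z(\theta(z)))$ is almost everywhere a function of $v$. Integrating over $v$ shows that $F_z(\theta(z))$ is almost everywhere constant, and \eqref{eq} forces the constant to be $1-e^{-u}$. Hence $\theta=\varphi(\cdot,u)$ almost everywhere. If $\tilde\varphi\in\Theta(\infty)$, then $\tilde\varphi(\cdot,u)$ solves \eqref{eq} for every $u>0$. Using rational $u$ and continuity in $u$, we get $\tilde\varphi_z=\varphi_z$ for almost every $z$.

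(ii) One inclusion follows from Theorem \ref{lower}(i), since the sets $\Is(c_0)$ are nested. For the other, let $c_n\to\infty$ and $\varphi^n\in\Theta(c_n)$, and suppose that the corresponding values $F^n_\omega(t)$ converge to $\ell$. We must show that $\ell\in\Hs_0$.

Put $k_n(z,v)=F^n_z(F_z^{-1}(v))$, which is nondecreasing in $v$, and $X_n=k_n(Z,V)=F_Z^n(T)$. The laws of $(T,Z,W)$ under the true structure and under the $n$th structure differ by at most $\delta_n=\P(T\ge c_n)$ on any event, and $\delta_n\to0$. So the law of $(X_n,W)$ is within $\delta_n$ of the product of the uniform law and the law of $W$.

Pass to a subsequence along which $k_n\to m$ weak-$*$ in $L^\infty(\Zs\times(0,1))$. Testing against bounded functions of $W$ gives $\E[m(Z,V)|W]=1/2$. By (R), $m$ depends on $v$ only. It is the weak-$*$ limit of the nondecreasing functions $\int k_n(z,\cdot)\,\omega(z)\,dz$, so we may take it nondecreasing. For $a\in[0,1]$,
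$$\E[X_nI(V\le a)]=\int_0^1\P(X_n>x,V\le a)\,dx\ge\int_0^a(a-x-\delta_n)\,dx.$$
Letting $n\to\infty$ and using $\int_0^1m=1/2$, we obtain
\begin{equation}\label{major}
\int_0^am(v)\,dv\ge\int_0^av\,dv,\qquad\int_a^1m(v)\,dv\le\int_a^1v\,dv.
\end{equation}

Now $F^n_\omega(t)=\int k_n(z,F_z(t))\,\omega(z)\,dz$. Bound $k_n(z,F_z(t))$ by the average of $k_n(z,\cdot)$ over $[F_z(t),\,F_z(t)+\lambda(1-F_z(t))]$. The resulting expression is the integral of $k_n$ against a fixed integrable function. Letting $n\to\infty$ and then $\lambda\downarrow0$ gives $\ell\le\int m(v+)\,d\Pi(v)$. Averaging over $[(1-\lambda)F_z(t),F_z(t)]$ likewise gives $\ell\ge\int m(v-)\,d\Pi(v)$.

Since $\Pi(0+)=0$ and $\Pi(1-)=1$, the functions $\Pi_0^-$ and $\Pi_0^+$ are absolutely continuous distribution functions on $[0,1]$. From $\Pi_0^-\le\Pi$ and the monotonicity of $m$, we get $\ell\le\int m\,d\Pi_0^-$. The density of $\Pi_0^-$ is nonnegative and nondecreasing, so it is a mixture of indicators $I(v>a)$. By \eqref{major},
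$$\ell\le\int m\,d\Pi_0^-\le\int v\,d\Pi_0^-(v)=1-\int_0^1\Pi_0^-(v)\,dv.$$
In the same way, the density of $\Pi_0^+$ is a mixture of indicators $I(v<a)$, and
$$\ell\ge\int m\,d\Pi_0^+\ge\int v\,d\Pi_0^+(v)=1-\int_0^1\Pi_0^+(v)\,dv.$$
Thus $\ell\in\Hs_0$. \epf

\pf{ of Theorem \ref{cont}} (i) Let $\tilde\varphi\in\Theta^c(c_0)$. The inequality $T\wedge c_0\ge\tilde\varphi(Z,0)\wedge c_0$ holds almost surely under the competing structure, hence also under the true one. The density of $(Z,V)$ is positive and $\varphi_z(0)=0$. So $\tilde\varphi(\cdot,0)=0$ almost everywhere, and everywhere by continuity.

By compactness, $u\mapsto\max_z\tilde\varphi(z,u)$ is continuous. Hence
$$u_1=\sup\{u:\max_z\tilde\varphi(z,u)<c_0\}>0.$$
For $0<u<u_1$, the probability $\P(T\le\tilde\varphi(Z,u)|W)$ depends only on the law of $(T\wedge c_0,Z,W)$, so it equals $1-e^{-u}$. Theorem \ref{sharp}(i) and continuity give $\tilde\varphi(\cdot,u)=\varphi(\cdot,u)$. Since $\varphi$ is unbounded, $u_1$ is finite. By continuity the equality extends to $u_1$, and $\max_z\varphi(z,u_1)=c_0$. Thus $u_1=u_0$.

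(ii) Let $r$ be as in Lemma \ref{steps} with $a=v_0$, and let $r_n\to r$ be given by Lemma \ref{approx}(iii). Fix $n$, and let $r_n$ be the identity on $[0,a']$ with $v_0<a'<1$. Choose $\bar v\in(v_0,a')$. By (D)(i), the function $z\mapsto F_z(c_0)$ is continuous, so it is at most $\bar v$ on some interval $J$ of positive length. Then $r_n$ is of type (b), and (O) supplies the constant $p$ in Lemma \ref{phase}.

The function $\tau$ of Proposition \ref{key} is now $C^\infty$ in $(z,u)$. Hence $\tilde\varphi$ is continuous, and it is $C^\infty$ if $\varphi$ is. Lemma \ref{phase} gives $\int m_{r_n}\,d\Pi\in\Is^c(c_0)$. We conclude by \eqref{conv} and Lemma \ref{steps}. \epf

\end{document}
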